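# Equilibria of a risk-averse two-settlement power market: a short existence proof by alternating market clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Shanbhag and Kim model a two-settlement power market as a generalized Nash game between risk-averse generators and a system operator. The model has finitely many scenarios, affine prices, smooth convex costs and convex non-decreasing losses. At each node, the expected spot slope is at most four times the forward slope. Their main existence result states that the variational equilibria form a non-empty compact set, once variables that enter no payoff are discarded. We give a short, self-contained proof under the same assumptions. Each settlement is a convex program when the other is held fixed, and two completed squares show that clearing them in turn is a non-expansive map. Banach's contraction principle and a limit then give an equilibrium. The same squares yield monotonicity of the game. If the slope condition is strict, they also show that all variational equilibria have the same bids and dispatch, and that exact alternating clearing converges linearly.

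**Keywords:** Nash games; variational inequalities; power markets; conditional value-at-risk; non-expansive maps

## 1. Introduction

A wind generator that sells power a day ahead may be unable to deliver it. Kannan, Shanbhag and Kim [6] study a market that charges each firm for this exposure through the conditional value-at-risk (CVaR) of its shortfall. Firms choose forward bids and scenario-dependent generation, while an independent system operator (ISO) chooses network injections. Existence of an equilibrium is not immediate, because the bids are unbounded and all agents share a constraint.

The main existence result of [6], Proposition 3.5 there, provides a non-empty compact set of equilibria when no expected spot slope exceeds four times the corresponding forward slope. In that proof, the slope condition serves to make the payoffs concave. We show that it also produces the equilibrium directly.

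### 1.1 A one-firm example

Take one firm, one node and one scenario, with no generation cost and no risk charge. A bid $x$ and an output $q$ earn
$$(a^0-b^0x)x+(a-bq)(q-x).$$
Away from the constraints, the best bid for a given output and the best output for a given bid are
$$x=\frac{a^0-a+bq}{2b^0},\qquad q=\frac{a+bx}{2b}.$$
The composition of these responses has slope $b/(4b^0)$. Thus $b\le 4b^0$ says that a round of forward and spot clearing does not increase distances. We prove that this remains true for the full model, with all its constraints and risk charges.

### 1.2 Earlier work and contributions

The proof in [6] first establishes concavity through a Hessian computation and passes to a variational inequality by a theorem of Facchinei, Fischer and Piccialli [4]. It then applies a coercivity criterion from [5], which rests on Brouwer's theorem or degree theory. The criterion is checked by expanding an inner product into four groups of terms and treating three types of divergent sequence. Monotonicity is proved separately from a block Jacobian.

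The existence conditions of Ravat and Shanbhag [11,12], designed for general sample spaces, also rely on coercivity. Alternatively, one could truncate the strategy sets and apply Rosen's theorem [14]. That route needs concavity, a bound that justifies the truncation, and Kakutani's theorem.

Our ingredients have precedents. Potentials for linear Cournot games are classical [10,15], and a networked version appears in [2]. Contractions have been used to prove existence of Cournot equilibria [9] and to compute equilibria of two-stage games [7]. The closest algorithm is that of Chen, Shi and Wang [3], who alternate between the stages of a different Cournot game and prove local convergence. Scaling a non-expansive map into a contraction is a standard device [1]. Finally, the two squares in Lemma 3.3 are, up to a weight, those in the monotonicity calculation of [6]. Our contribution is to keep them apart, one for each settlement, so that they prove existence as well.

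#### 1.2.1 Existence and compactness

Theorem 3.4 is Proposition 3.5 of [6]. One pair of inequalities gives the fixed point, the Nash property and the bound on bids. Beyond calculus and elementary convexity, the proof uses only compactness and the contraction principle. It needs no Hessian, no case analysis of divergent sequences and no topological fixed-point theorem.

#### 1.2.2 Further consequences

Under the same assumptions, we show that the set of all equilibria, variational or not, is compact, and we recover Proposition 3.6 of [6]. Uniqueness without regularization was left open in [6]. We prove it for the bids and dispatch of variational equilibria when the slope condition is strict, and show that it can fail at equality. None of these additions is needed for Theorem 3.4.

Section 2 recalls the model, and Section 3 contains the proofs of existence and uniqueness. Section 4 reads the argument as an algorithm, and Section 5 concludes.

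## 2. The market model

### 2.1 Prices, payoffs and constraints

We use the smooth formulation of [6, Section 3]. The scenarios $\omega\in\Omega$ are finite in number and have probabilities $\rho^\omega>0$. There are finitely many nodes $i$ and lines $l$. Agents $1,\dots,g$ are firms, and agent $g+1$ is the ISO. A variable indexed by $ij$ is present only if firm $j$ has a plant at node $i$, and sums run over the variables present.

Firm $j$ chooses bids $x_{ij}$, generation levels $y_{ij}^\omega$ and auxiliary risk variables $m_{ij},s_{ij}^\omega$. The ISO chooses injections $r_i^\omega$. Total forward sales and consumption at node $i$ are
$$X_i=\sum_j x_{ij},\qquad q_i^\omega=\sum_j y_{ij}^\omega+r_i^\omega .$$
The forward and spot prices are
$$p_i^0=a_i^0-b_i^0X_i,\qquad p_i^\omega=a_i^\omega-b_i^\omega q_i^\omega,\qquad b_i^0,\,b_i^\omega>0. \tag{1}$$

Let $\zeta_{ij}^\omega$ be the generation cost. Let $\varrho_{ij}^\omega(x_{ij})$ be the shortfall loss when the available capacity is $\mathrm{cap}_{ij}^\omega\ge0$. For a risk weight $\kappa_j\ge0$ and a confidence level $\tau_j\in(0,1)$, the risk charge is
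$$R_{ij}=\kappa_j\Big(m_{ij}+\frac{\mathbb E s_{ij}^\omega}{1-\tau_j}\Big).$$
The agents maximize
$$
\begin{aligned}
\pi_j&=\sum_i\Big(p_i^0x_{ij}+\mathbb E\big[p_i^\omega(y_{ij}^\omega-x_{ij})-\zeta_{ij}^\omega(y_{ij}^\omega)\big]-R_{ij}\Big),\qquad j\le g,\\
\pi_{g+1}&=\sum_i\mathbb E\Big[a_i^\omega q_i^\omega-\tfrac12b_i^\omega(q_i^\omega)^2-\sum_j\zeta_{ij}^\omega(y_{ij}^\omega)\Big].
\end{aligned}
$$

We group the variables by settlement. The *forward variables* $f=(x,m,s)$ range over the set $\mathbf Z_f$ defined by
$$x_{ij}\ge0,\qquad s_{ij}^\omega\ge\big(\varrho_{ij}^\omega(x_{ij})-m_{ij}\big)^+ .$$
For fixed $x$, the minimum of $R_{ij}$ is $\kappa_j$ times the CVaR of the loss [13]. The *spot variables* $w=(y,r)$ range over the set $\mathbf Z_w$ defined by
$$0\le y_{ij}^\omega\le \mathrm{cap}_{ij}^\omega,\qquad \sum_i r_i^\omega=0,\qquad \Big|\sum_iQ_{l,i}r_i^\omega\Big|\le K_l^\omega,\qquad q_i^\omega\ge0 .$$
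Here $K_l^\omega\ge 0$ are line capacities, and $Q_{l,i}$ are distribution factors, equal to zero at the slack node. The last constraint is shared by the agents.

The polyhedron $\mathbf Z_w$ contains $0$. It is compact, because the injections sum to zero and satisfy $r_i^\omega\ge-\sum_j\mathrm{cap}_{ij}^\omega$. Variables that enter no payoff are omitted (see Note 1). The feasible profiles $z=(f,w)$ therefore form the product
$$\mathbf Z=\mathbf Z_f\times\mathbf Z_w .$$

### 2.2 Equilibria and the variational inequality

Write $z_j$ for the variables of agent $j$, and put $\mathbf F=(-\nabla_{z_j}\pi_j)_{j=1}^{g+1}$.

**Definition 2.1.** A point $z\in\mathbf Z$ is an *equilibrium* if, for every agent $j$, we have $\pi_j(z')\le\pi_j(z)$ whenever $z'\in\mathbf Z$ differs from $z$ only in $z_j$. It is a *variational equilibrium* (VE) if it solves $\mathrm{VI}(\mathbf Z,\mathbf F)$, that is,
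$$\mathbf F(z)^{\mathrm T}(z'-z)\ge0\quad\text{for all }z'\in\mathbf Z. \tag{2}$$

We split $\mathbf F$ into a forward part $\mathbf F_f$ and a spot part $\mathbf F_w$. Its $m$- and $s$-components are constants, and the others are
$$
\begin{aligned}
\mathbf F_{x_{ij}}&=b_i^0x_{ij}-p_i^0+\mathbb Ep_i^\omega,\\
\mathbf F_{y_{ij}^\omega}&=\rho^\omega\big(b_i^\omega(y_{ij}^\omega-x_{ij})-p_i^\omega+(\zeta_{ij}^\omega)'(y_{ij}^\omega)\big),\\
\mathbf F_{r_i^\omega}&=-\rho^\omega p_i^\omega .
\end{aligned}\tag{3}
$$

## 3. Existence and uniqueness

The following conditions are (A1)–(A3) of [6]. They are in force for the rest of the paper.

**Assumption 3.1.** Each cost $\zeta_{ij}^\omega$ is convex and twice continuously differentiable. Prices are given by (1). Each loss $\varrho_{ij}^\omega$ is convex and non-decreasing on $[0,\infty)$, and
$$\theta:=\max_i\frac{\mathbb Eb_i^\omega}{4b_i^0}\le1 .$$

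Such losses are continuous, so $\mathbf Z$ is closed and convex. We attach a function to each settlement. The first takes consumption as given, and the second takes bids as given:
$$
\begin{aligned}
\Phi(f;q)&=\sum_i\Big[\frac{b_i^0}{2}\Big(X_i^2+\sum_jx_{ij}^2\Big)-(a_i^0-\mathbb Ep_i^\omega)X_i+\sum_jR_{ij}\Big],\\
\Psi(w;x)&=\sum_i\mathbb E\Big[\frac{b_i^\omega}{2}\Big((q_i^\omega)^2+\sum_j(y_{ij}^\omega-x_{ij})^2\Big)-a_i^\omega q_i^\omega+\sum_j\zeta_{ij}^\omega(y_{ij}^\omega)\Big].
\end{aligned}
$$

**Lemma 3.2.** *A point $z=(f,w)\in\mathbf Z$, with bids $x$ and consumption $q$, is a VE if and only if $f$ minimizes $\Phi(\cdot\,;q)$ on $\mathbf Z_f$ and $w$ minimizes $\Psi(\cdot\,;x)$ on $\mathbf Z_w$. Both programs attain their minima for all values of their parameters. Every minimizer of $\Phi$ satisfies*
$$\min_\omega\varrho_{ij}^\omega(x_{ij})\le m_{ij}\le\max_\omega\varrho_{ij}^\omega(x_{ij}),\qquad s_{ij}^\omega=\big(\varrho_{ij}^\omega(x_{ij})-m_{ij}\big)^+. \tag{4}$$

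*Proof.* Both functions are convex, and differentiation gives $\nabla_f\Phi=\mathbf F_f$ and $\nabla_w\Psi=\mathbf F_w$. Since $\mathbf Z$ is a product, (2) is the pair of first-order optimality conditions for these programs. The minimum of $\Psi$ is attained because $\mathbf Z_w$ is compact.

For given $x$ and $m$, the only optimal $s$ is the one in (4). With this choice, $R_{ij}$ is strictly decreasing in $m_{ij}$ below the smallest loss and strictly increasing above the largest. Hence any feasible point that violates (4) is strictly improved by one that satisfies it, and we may minimize $\Phi$ over the closed subset of $\mathbf Z_f$ defined by (4).

On this subset $R_{ij}\ge\kappa_j\min_\omega\varrho_{ij}^\omega(0)$. The quadratic term of $\Phi$ therefore bounds $x$ on each sublevel set, and (4) then bounds $(m,s)$. So the minimum is attained. ∎

We measure bids and consumption in the norms given by
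$$\|x\|_0^2=\sum_{i,j}b_i^0x_{ij}^2,\qquad \|q\|_\Omega^2=\sum_i\mathbb E\big[b_i^\omega(q_i^\omega)^2\big].$$

**Lemma 3.3.** *Let $\Delta$ denote the difference between the values of a quantity at two points of $\mathbf Z$. Then*
$$\Delta\mathbf F_f^{\mathrm T}\Delta f\ \ge\ \|\Delta x\|_0^2-\theta\|\Delta q\|_\Omega^2, \tag{5}$$
$$\Delta\mathbf F_w^{\mathrm T}\Delta w\ \ge\ \|\Delta q\|_\Omega^2-\theta\|\Delta x\|_0^2. \tag{6}$$
*In particular, $\mathbf F$ is monotone on $\mathbf Z$, that is, $\Delta\mathbf F^{\mathrm T}\Delta z\ge0$.*

*Proof.* By (3) and $b_i^0\ge\mathbb Eb_i^\omega/(4\theta)$,
$$\Delta\mathbf F_f^{\mathrm T}\Delta f\ge\|\Delta x\|_0^2+\sum_i\mathbb E\Big[b_i^\omega\Big(\frac{(\Delta X_i)^2}{4\theta}-\Delta X_i\,\Delta q_i^\omega\Big)\Big].$$
The inequality $\alpha^2/(4\theta)-\alpha\beta\ge-\theta\beta^2$ now gives (5). By (3) and the convexity of the costs,
$$\Delta\mathbf F_w^{\mathrm T}\Delta w\ge\|\Delta q\|_\Omega^2+\sum_{i,j}\mathbb E\Big[b_i^\omega\big((\Delta y_{ij}^\omega)^2-\Delta y_{ij}^\omega\,\Delta x_{ij}\big)\Big]. \tag{7}$$
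The inequalities $\alpha^2-\alpha\beta\ge-\beta^2/4$ and $\mathbb Eb_i^\omega/4\le\theta b_i^0$ give (6). Monotonicity follows by adding (5) and (6), since $\theta\le1$. ∎

**Theorem 3.4 (Existence and compactness; [6, Proposition 3.5]).** *Under Assumption 3.1, the set of variational equilibria is non-empty and compact, and each of its points is an equilibrium of the game.*

*Proof. Existence.* Let $C$ be the set of consumption vectors of points in $\mathbf Z_w$. It is compact and convex, and it contains $0$. For $q\in C$, choose a minimizer $f(q)$ of $\Phi(\cdot\,;q)$, and call its bids $x(q)$. Then choose a minimizer $w(q)$ of $\Psi(\cdot\,;x(q))$, and call its consumption $T(q)$. This defines $T:C\to C$.

Let $q,q'\in C$. Test the optimality conditions of $f(q)$ and $f(q')$ against each other and add them. This makes the left side of (5) non-positive, where the spot variables are any feasible ones with consumptions $q$ and $q'$. Doing the same for $w(q)$ and $w(q')$ makes the left side of (6) non-positive at $(f(q),w(q))$ and $(f(q'),w(q'))$. Hence
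$$\|T(q)-T(q')\|_\Omega^2\le\theta\,\|x(q)-x(q')\|_0^2\le\theta^2\|q-q'\|_\Omega^2 . \tag{8}$$

For $0<t<1$, the map $tT$ is thus a contraction of $C$ into itself, so it has a fixed point $q_t=tT(q_t)$. Let $q^*$ be a cluster point of $q_t$ as $t\uparrow1$. By continuity, $T(q^*)=q^*$. By Lemma 3.2, $z^*=(f(q^*),w(q^*))$ is a VE.

*Compactness.* The solution set of (2) is closed, since $\mathbf Z$ is closed and $\mathbf F$ is continuous. At any VE, $w$ lies in the compact set $\mathbf Z_w$ and $f$ minimizes $\Phi(\cdot\,;q)$. Since (8) holds for every choice of minimizers, $\|x-x(q^*)\|_0\le\|q-q^*\|_\Omega$. This bounds $x$, and (4) bounds $(m,s)$.

*The Nash property.* Let $z$ be a VE, and let $z'\in\mathbf Z$ differ from it only in $z_j$. By the mean value theorem, there is a point $\xi=z+t(z'-z)$ with $0<t<1$ such that
$$\pi_j(z)-\pi_j(z')=\mathbf F(\xi)^{\mathrm T}(z'-z)\ge\mathbf F(z)^{\mathrm T}(z'-z)\ge0 .$$
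The first inequality is monotonicity, and the second is (2). ∎

This completes the proof of the main result. The compact set obtained in [6] is the set of VEs, but a game with a shared constraint may have other equilibria. Compactness extends to them too.

**Corollary 3.5.** *Under Assumption 3.1, the set of all equilibria is non-empty and compact.*

*Proof.* It is non-empty by Theorem 3.4. The shared constraint involves no forward variable. At any equilibrium, the firms' first-order conditions in their forward variables therefore add up to the optimality condition for $\Phi(\cdot\,;q)$. So the bounds in the proof of Theorem 3.4 apply.

For closedness, let equilibria $z^{(k)}$ converge to $z\in\mathbf Z$, and let $z'\in\mathbf Z$ differ from $z$ only in $z_j$. Put $d=w'-w$ and fix $t\in(0,1)$. Write $\mathbf Z_w$ as a finite system of inequalities $c^{\mathrm T}w\ge\beta$. If $c^{\mathrm T}d\ge0$, then $w^{(k)}+td$ satisfies this inequality. Otherwise $c^{\mathrm T}(w+td)>c^{\mathrm T}w'\ge\beta$, so $w^{(k)}+td$ satisfies it for large $k$.

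For large $k$, agent $j$ can thus deviate from $z^{(k)}$ by adding $td$ to the spot variables and, if it is a firm, taking its forward variables from $z'$. This deviation is not profitable. Letting $k\to\infty$ and then $t\uparrow1$ gives $\pi_j(z')\le\pi_j(z)$. ∎

Part (a) of the next result, together with Lemma 3.3, is Proposition 3.6 of [6]. Part (b) concerns the unregularized problem.

**Proposition 3.6 (Uniqueness).** *Let Assumption 3.1 hold.*

(a) *For every $\epsilon>0$, the problem $\mathrm{VI}(\mathbf Z,\mathbf F+\epsilon\mathbf I)$ has exactly one solution.*

(b) *If $\theta<1$, all variational equilibria have the same $(x,y,r)$. This can fail when $\theta=1$.*

*Proof.* (a) We use the classical argument of [8]. The map $\mathbf G=\mathbf F+\epsilon\mathbf I$ is Lipschitz on $\mathbf Z$, because $y$ is bounded and the costs are twice continuously differentiable. Let $L$ be a Lipschitz constant in the Euclidean norm $|\cdot|$. By monotonicity,
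$$|\Delta z-\gamma\Delta\mathbf G|^2\le(1-2\gamma\epsilon+\gamma^2L^2)|\Delta z|^2\qquad(\gamma>0).$$
The Euclidean projection $\Pi_{\mathbf Z}$ is non-expansive. Hence $z\mapsto\Pi_{\mathbf Z}(z-\gamma\mathbf G(z))$ is a contraction of $\mathbf Z$ for $0<\gamma<2\epsilon/L^2$. Its fixed points are exactly the solutions of the variational inequality.

(b) For two VEs, the left sides of (5) and (6) are non-positive. Thus
$$\|\Delta x\|_0^2\le\theta\|\Delta q\|_\Omega^2\le\theta^2\|\Delta x\|_0^2,$$
which forces $\Delta x=0$ and $\Delta q=0$. Then (7) gives $\Delta y=0$, and so $\Delta r=0$.

For $\theta=1$, take the example of Section 1.1 with $a^0=b^0=1$, $a=2$, $b=4$ and capacity $1$. Power balance forces $r=0$, and the firm's profit is $(2y-x)-(2y-x)^2$. Its gradient vanishes on the feasible segment $x=2y-\tfrac12$, $\tfrac14\le y\le1$, so every point of that segment is a VE. ∎

The auxiliary variables need not be unique even when $\theta<1$. For example, with two equally likely scenarios and $\tau_j=\tfrac12$, every $m_{ij}$ between the two losses is optimal.

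## 4. An alternating clearing scheme

When $\theta<1$, the map $T$ is itself a contraction. Start from any $q^{(0)}\in C$ and repeat two steps.

1. Minimize $\Phi(\cdot\,;q^{(k)})$ on $\mathbf Z_f$ to obtain bids $x^{(k)}$. This program separates by node.
2. Minimize $\Psi(\cdot\,;x^{(k)})$ on $\mathbf Z_w$ to obtain generation $y^{(k)}$ and consumption $q^{(k+1)}$. This program separates by scenario.

**Proposition 4.1 (Linear convergence).** *Let Assumption 3.1 hold with $\theta<1$, and suppose both programs are solved exactly. Let $x^*,y^*,q^*$ be the values common to all VEs. Put $D=\|q^{(0)}-q^*\|_\Omega$ and $\|y\|_\Omega^2=\sum_{i,j}\mathbb E[b_i^\omega(y_{ij}^\omega)^2]$. Then*
$$\|q^{(k)}-q^*\|_\Omega\le\theta^kD,\qquad\|x^{(k)}-x^*\|_0\le\theta^{k+1/2}D,\qquad\|y^{(k)}-y^*\|_\Omega\le2\theta^{k+1}D .$$

*Proof.* The first two bounds follow from (8). For the third, compare the spot minimizers for $x^{(k)}$ and $x^*$. The left side of (7) is non-positive, so the Cauchy–Schwarz inequality gives
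$$\|\Delta y\|_\Omega^2\le\sum_{i,j}(\mathbb Eb_i^\omega)(\Delta x_{ij})^2\le4\theta\|\Delta x\|_0^2 .\qquad∎$$

The factor $\theta$ depends only on the price slopes, and not on the number of firms, nodes or scenarios. For equal forward and spot slopes, as in [6, Section 5.3], it is $1/4$. These bounds count rounds and do not include the cost of solving the two programs.

## 5. Summary

The variational inequality of [6] is a pair of convex programs, one for each settlement. Under Assumption 3.1, two completed squares show that solving them in turn is non-expansive. Existence, compactness and monotonicity follow by elementary arguments. A strict slope condition turns the map into a contraction, which determines the bids and dispatch of a variational equilibrium uniquely and gives a linearly convergent way to find them.

## Notes

1. The model in [6] also lists deviations $u_{ij}^\omega,v_{ij}^\omega\ge0$ with $y_{ij}^\omega=x_{ij}+u_{ij}^\omega-v_{ij}^\omega$. They enter no payoff and do not restrict $(x,y)$, and the existence proof in [6] drops them as well. Some such convention is necessary for compactness, since any positive constant may be added to both. Setting $u=(y-x)^+$ and $v=(x-y)^+$ restores them and preserves compactness. For the same reason, a firm with $\kappa_j=0$ has $R_{ij}=0$ and carries no variables $m,s$, so the conditions on them are vacuous. Monotonicity and Proposition 3.6(a) hold with the same proofs if all these variables are retained, because their components of $\mathbf F$ are zero.
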